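# A sharp threshold for quantum convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee recently gave a quantum algorithm for the ground energy of $-\Delta+V$ with $V$ convex, and asked for an extension to $h=K(\hat p)+V(\hat x)$ with both $K$ and $V$ convex. We locate the point at which such an extension becomes impossible. Let $\kappa_K,\kappa_V$ be the condition numbers of $K,V:\mathbb R^n\to\mathbb R$, and fix any $\kappa_V>1$.

If $\kappa_K\le 1+c/n$, then $h$ has a constant spectral gap and its ground energy can be computed in quantum polynomial time. In this range every randomized classical algorithm needs exponentially many evaluations of $K$ and $V$. If $\kappa_K=1+n^{-1+\eta}$ for any $\eta>0$, then quantum algorithms also need $2^{n^{\Omega(1)}}$ evaluations. For explicitly given functions, the problem is QMA-complete for every fixed condition number larger than $1$.

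The main construction is an almost harmonic convex potential with many low-energy states whose momenta are a distance $n^{1/2-\eta}$ apart.

# Part I: Introduction and results

## 1 Introduction

In classical optimization, convexity guarantees tractability, and the condition number affects only the running time. It is natural to look for a notion of convexity that does the same for optimization over quantum states, preferably on problems that classical computers cannot solve.

Lee [Lee25] proposed such a notion. A Hamiltonian on $L^2(\mathbb R^n)$ is *Weyl-convex* if the energy of every state is a convex function of its displacement in position and momentum. The basic examples are
$$h=K(\hat p)+V(\hat x),\qquad \hat p=-i\nabla,\qquad K,V\text{ convex}.$$
Lee gave a quantum algorithm for quadratic $K$, and posed general convex $K$ as the next step towards a quantum theory of convex programming [Lee25, Section 8].

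We show that this problem has a computational phase transition. Fix any bound $\kappa_V>1$ on the condition number of $V$.

| Condition number of $K$ | Complexity of the ground energy |
|---|---|
| $1+c/n$ | quantum polynomial time, but $2^{\Omega(n)}$ classical queries |
| $1+n^{-1+\eta}$ | $2^{n^{\Omega(1)}}$ quantum queries |
| any constant larger than $1$ | QMA-complete |

The first row is an exponential quantum speedup on a class defined only by bounds on two Hessians. No gap or guiding state is promised, and each of the two terms is trivial to minimize alone. The other rows show that the exponent in $1/n$ is optimal, and that general Weyl-convex optimization has no efficient quantum algorithm unless $\mathrm{BQP}=\mathrm{QMA}$.

The hardness comes from an asymmetry between position and momentum. The ground state for a convex potential is log-concave in position, but its momentum distribution can split into separate lumps. A function of momentum that is constant on each lump can have a large range and a tiny Hessian, so adding it to $K$ preserves convexity. To reach the threshold, we need lumps at a distance close to the largest possible order, $\sqrt n$. We build them in layers, each of which turns a squared distance $r$ into $\sqrt{nr}$.

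The closest earlier works are [Lee25] and that of Papageorgiou and Petras [PP14]. Both treat quadratic $K$ and use the fundamental gap theorem [AC11]. Neither proves a superpolynomial lower bound for randomized classical algorithms. Without convexity, the ground energy of $-\Delta+V$ is StoqMA-complete [ZLLW24], and that of general bosonic Hamiltonians is QMA-hard [WMN10]. Superpolynomial oracle separations for adiabatic computation are known [GHV21, Zhe26], with gaps that are engineered for the instances and do not follow from convexity.

## 2 Problem formulation and results

### 2.1 Convex kinetic and potential energy

**Definition 1.** For $\kappa\ge1$, let $\mathcal C_n(\kappa)$ be the set of $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $f(0)=0$, $\nabla f(0)=0$, and $I\preceq\nabla^2f\preceq\kappa I$ almost everywhere.

Let $h_{\rm osc}=\frac12(|\hat p|^2+|\hat x|^2)$. For $K,V\in\mathcal C_n(\kappa)$, the form sum $h=K(\hat p)+V(\hat x)$ satisfies $h_{\rm osc}\le h\le\kappa h_{\rm osc}$. It therefore has discrete eigenvalues $\lambda_0\le\lambda_1\le\cdots$. We write $\operatorname{gap}(h)=\lambda_1-\lambda_0$ and $h[\psi]=\langle\psi|h\psi\rangle/\|\psi\|^2$.

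**Problem 1.** Given $K\in\mathcal C_n(\kappa_K)$, $V\in\mathcal C_n(\kappa_V)$ and $\epsilon>0$, compute $\lambda_0(h)$ to within $\epsilon$, with probability at least $2/3$.

Our algorithm uses values of $K$ and $V$ to inverse polynomial accuracy. Our query lower bounds allow exact values and gradients.

**Remark 1.** The normalization loses no generality. Any pair of strongly convex functions with Lipschitz gradients takes this form after translations in $x$ and $p$, a dilation, and an affine change of the energy. Suppose in particular that $\|\nabla^2K-I\|\le\delta$ and $\|\nabla^2V-I\|\le\delta'$, with $\delta,\delta'\le1/3$. We then obtain $\kappa_K\le1+3\delta$ and $\kappa_V\le1+3\delta'$, and energy differences are multiplied by a known factor in $[1,3/2]$. We give our hard instances in this form. Their minimizers and minimum values are known to the reductions.

### 2.2 Below the threshold

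**Theorem 1.** *Suppose that*
$$(\kappa_K-1)(\kappa_V-1)\le\frac1{2048\,n}.\tag{1}$$
*Then $\operatorname{gap}(h)\ge1/2$, and Algorithm 1 solves Problem 1 in quantum time polynomial in $n,\kappa_K,\kappa_V,1/\epsilon$.*

**Theorem 2.** *For every $A\ge1$ there is $B$ with the following property. For even $n$, every randomized classical algorithm for Problem 1 with $\kappa_K=\kappa_V=1+n^{-A}$ and $\epsilon=n^{-B}$ makes $\Omega(2^{n/2}/n)$ queries.*

These instances satisfy (1) for large $n$.

### 2.3 Above the threshold

**Theorem 3 (main).** *For every $\eta>0$ there is $c>0$ such that, for all large $n$, some fixed $V\in\mathcal C_n(1+n^{-c})$ has the following property. Every quantum algorithm that computes $\lambda_0(K(\hat p)+V(\hat x))$ to within $1$ for all $K\in\mathcal C_n(1+n^{-1+\eta})$ makes at least $2^{n^c}$ queries to $K$.*

*Moreover, some pair in these two classes has $\operatorname{gap}(h)\le2^{-n^c}$.*

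Call a function *explicit* if it is given by a procedure that evaluates it at a rational point $x$ to accuracy $\epsilon$, in time polynomial in the instance size, the bit length of $x$, $|x|$ and $1/\epsilon$.

**Theorem 4.** *Fix $\kappa>1$. Given explicit $K,V\in\mathcal C_n(\kappa)$ and a number $E$, it is QMA-complete to decide whether $\lambda_0(h)\le E$ or $\lambda_0(h)\ge E+1$.*

All four theorems are proved in Section 6.

## 3 Algorithm

### 3.1 Discretization

Let $\Pi_d$ project onto the first $d$ Hermite functions in $L^2(\mathbb R)$, and let $\Pi=\Pi_d^{\otimes n}$. We regard $\Pi h\Pi$ as a matrix on $n$ registers of dimension $d$.

**Lemma 1.** *There is $d=\operatorname{poly}(n,\kappa,1/\epsilon)$ such that, for all $K,V\in\mathcal C_n(\kappa)$,*
$$\lambda_i(h)\le\lambda_i(\Pi h\Pi)\le\lambda_i(h)+\epsilon\qquad(i=0,1).$$
*Some Hermitian $H_Q$ with $\|H_Q-\Pi h\Pi\|\le\epsilon$ has a block encoding that uses $O(1)$ queries and has polynomial size and normalization.*

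*Proof.* See Appendix A. ∎

### 3.2 The adiabatic algorithm

We follow the adiabatic scheme of [Lee25].

**Algorithm 1.** Apply Lemma 1 with accuracy $\min(\epsilon,1)/20$.

1. Prepare $|0\rangle^{\otimes n}$, the ground state of $\Pi h_{\rm osc}\Pi$.
2. Evolve adiabatically along $(1-s)\Pi h_{\rm osc}\Pi+sH_Q$, for $s\in[0,1]$.
3. Estimate the energy of $H_Q$ by phase estimation.

# Part II: Proving Theorems 1–4

## 4 Preliminaries

Write $\gamma(t)=\pi^{-1/4}e^{-t^2/2}$ and $h_V=\frac12|\hat p|^2+V(\hat x)$. The letter $C$ denotes constants that may depend on the fixed parameters of the statement being proved. We use the following published results.

**Fact 1** ([BL76, Theorems 4.1 and 6.1]). If $\nabla^2V\succeq\omega^2I$ with $\omega>0$, then the ground state of $h_V$ is $e^{-\Phi_0}$ with $\nabla^2\Phi_0\succeq\omega I$, and $\operatorname{gap}(h_V)\ge\omega$.

**Fact 2** (Gaussian log-Sobolev and transport inequalities [Gro75, Tal96]). If $\|\psi\|=1$ and $h_{\rm osc}[\psi]=n/2+r^2$, there is a coupling of $x\sim(\gamma^{\otimes n})^2$ and $x'\sim|\psi|^2$ with $\mathbb E|x-x'|^2\le2r^2$.

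**Fact 3** (Wells and Le Gruyer; see [ALM18, (1.1) and Theorem 3.4]). Let $G\subset\mathbb R^N$. Suppose $f:G\to\mathbb R$ and $g:G\to\mathbb R^N$ satisfy
$$|f(y)-f(x)-g(x)\cdot(y-x)|\le A|y-x|^2,\qquad|g(y)-g(x)|\le A|y-x|$$
for all $x,y\in G$. Then $f$ extends to a function on $\mathbb R^N$ whose gradient is $5A$-Lipschitz and equals $g$ on $G$.

**Fact 4** ([DS01, Theorem II.13]). For $k\le l$, the singular values of a $k\times l$ standard Gaussian matrix lie in $[\sqrt l-\sqrt k-t,\sqrt l+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$.

**Fact 5** ([JRS07, GSLW19]). Suppose a linear path of block-encoded Hamiltonians has gap at least $g$ and its initial ground state is given. Then adiabatic evolution and phase estimation find the final ground energy to within $\epsilon$, at cost polynomial in $1/g$, $1/\epsilon$ and the size and normalization of the encodings.

**Fact 6.**

- (a) [AA18] For $a,b:\{0,1\}^n\to\{\pm1\}$, put $\hat a(s)=2^{-n}\sum_ya(y)(-1)^{s\cdot y}$ and $\operatorname{forr}(a,b)=2^{-n/2}\sum_s\hat a(s)b(s)$. Distinguishing $|\operatorname{forr}|\le1/100$ from $\operatorname{forr}\ge3/5$ takes $\Omega(2^{n/2}/n)$ randomized queries.
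- (b) [BBBV97] Deciding whether none or exactly one of $k$ items is marked takes $\Omega(\sqrt k)$ quantum queries.
- (c) [BL08] The local Hamiltonian problem for real combinations of the Pauli operators $Z_a,X_a,Z_aZ_b,X_aX_b$ is QMA-complete.

## 5 Proof outline and techniques

Theorem 1 is a perturbation argument around Fact 1, and Theorem 2 writes $\operatorname{forr}(a,b)$ as a difference of two ground energies. The other two theorems need the constructions below.

### 5.1 A layered wavefunction

Fix $\eta\in(0,1/4)$ and an integer $\ell$ with $2^{-\ell}\le\eta$. For large $n$ and $0\le j\le\ell$, set
$$n_j=4^jn,\qquad N=\sum_jn_j,\qquad L_j=n^{12^{-j}\eta/4},\qquad\mu=1/L_\ell .$$
Thus $L_{j-1}=L_j^{12}$. Put $\epsilon_0=0$ and $\epsilon_j=L_j^{-5}$ for $j\ge1$. Define
$$\theta_j(t)=\epsilon_j\sin L_jt,\qquad\varphi_j(t)\propto e^{-t^2/2}(1+\epsilon_j\cos L_jt),\qquad\|\varphi_j\|=1.$$

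Split a vector $z\in\mathbb R^N$ into layers $z^{(j)}\in\mathbb R^{n_j}$. Let $M_1,\dots,M_\ell$ be independent matrices, with $M_j$ of size $n_{j-1}\times n_j$ and independent centered Gaussian entries of variance $1/n$. Define $z=z(x)$ by
$$z^{(\ell)}=x^{(\ell)},\qquad z^{(j-1)}=x^{(j-1)}+M_j\theta_j(z^{(j)}),\tag{2}$$
where $\theta_j$ acts coordinatewise. We abbreviate (2) as $z=x+M\theta(z)$. This change of variables is triangular and preserves volume, so
$$\psi(x)=\prod_{j,i}\varphi_j(z^{(j)}_i),\qquad\psi_\sigma(x)=e^{iL_0\sigma\cdot z^{(0)}}\psi(x)$$
are unit vectors. Here $\sigma\in\{0,1\}^m$ with $m=\lfloor n^{\eta/4}\rfloor$, padded with zeros to length $n$.

Only the short vector $\sigma$ distinguishes these states, yet their momenta are far apart.

**Lemma 2 (Separation in momentum).** *With probability $1-o(1)$ over $M$, there are closed sets $A_\sigma\subset\mathbb R^N$ at pairwise distance at least $n^{(1-\eta)/2}$ such that $\int_{A_\sigma}|\hat\psi_\sigma|^2\ge0.99$ for at least half of all $\sigma$.*

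The potential $\Delta\psi/2\psi$ has ground state $\psi$, but it need not be convex. We can repair it by changing it on a set that $\psi$ almost never visits.

**Lemma 3 (A convex potential).** *With probability $1-o(1)$ over $M$, there is $V$ with $\|\nabla^2V-I\|\le10\sqrt\mu$ such that $h_V[\psi_\sigma]\le\lambda_0(h_V)+n^\eta$ for every $\sigma$.*

*Proofs.* See Appendices B and C. ∎

### 5.2 A qubit with small Hessians

For Theorem 4 we use an almost harmonic oscillator whose ground state has a node in both position and momentum. Among many copies, count the coordinates that lie beyond the node. The fluctuations of the position count and of the momentum count form an approximate canonical pair, as in noncommutative central limit theorems [GVV89]. Because of the node, both counts have small gradients at typical points. We encode a Gottesman–Kitaev–Preskill qubit [GKP01] in this pair.

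**Lemma 4.** *For every $\delta>0$ there are a constant $C$ and an explicit even function $v_1$ with $|v_1''-1|\le\delta$ such that the following holds. For every integer $T\ge C$ and rational $0<\sigma\le1/C$, there are $D\le(T/\sigma)^C$ and an explicit $F:\mathbb R^D\to[-1,1]$, constant near $0$, such that*
$$H_B=\sum_{i=1}^D\big(v_1(\hat p_i)+v_1(\hat x_i)\big)$$
*has $\lambda_0(H_B)=0$, and:*

*(a) $|\nabla F|^2\le C\sigma^{1/2}$ and $\|\nabla^2F\|\le C\sigma^{1/2}$.*

*(b) There are an isometry $\mathcal V:L^2(\mathbb R^D)\to\mathbb C^4\otimes L^2(\mathbb R^D)$ and anticommuting Hermitian involutions $\tilde Z,\tilde X$ on $\mathbb C^4$ such that, for all $\xi$ of finite energy,*
$$\|(F(\hat x)-\mathcal V^*\tilde Z\mathcal V)\xi\|+\|(F(\hat p)-\mathcal V^*\tilde X\mathcal V)\xi\|\le C\sigma^{1/4}\|(1+H_B)^{1/2}\xi\|.$$

*(c) There is an isometry $\mathcal E:\mathbb C^2\to L^2(\mathbb R^D)$ with $\|H_B^{1/2}\mathcal E\|\le CT^2$ and*
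$$\|F(\hat x)\mathcal E-\mathcal EZ\|+\|F(\hat p)\mathcal E-\mathcal EX\|\le C(T^{-1/2}+\sigma^{1/4}T^2).$$

*Proof.* See Appendix D. ∎

The energy bound in (c) does not depend on $\sigma$. We can therefore multiply $F$ by a coupling much larger than the cost of the encoding, and then restore convexity by decreasing $\sigma$.

## 6 Proofs of Theorems 1–4

### 6.1 Proof of Theorem 1

Put $\delta_K=\kappa_K-1$ and $\delta_V=\kappa_V-1$. By the Fourier transform we may assume $\delta_K\le\delta_V$. Fact 1 gives $\operatorname{gap}(h_V)\ge1$.

**Step 1: the case $\delta_V\ge1/4$.** We have $h_V\le h\le\kappa_Kh_V$ and $\lambda_0(h_V)\le n\sqrt{\kappa_V}/2\le5n\delta_V/2$. Hence $\operatorname{gap}(h)\ge1-5n\delta_K\delta_V/2\ge1/2$.

**Step 2: the case $\delta_V<1/4$.** After subtracting constants, write
$$h_V=\mathcal N+W(\hat x),\qquad h=h_V+U(\hat p),\qquad\mathcal N=h_{\rm osc}-n/2,$$
where $W$ and $U$ have mean zero in $\gamma^{\otimes n}$. Both ground energies are then at most $0$.

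We have $|W(x')-W(x)|\le\delta_V(|x||x'-x|+\frac12|x'-x|^2)$, and similarly for $U$. If $\mathcal N[\psi]=r^2$, then Fact 2 applied to $\psi$ and $\hat\psi$ gives
$$|W[\psi]|\le\delta_V(\sqrt n\,r+r^2),\qquad|U[\psi]|\le\delta_K(\sqrt n\,r+r^2).$$
Suppose $h[\psi]\le1$ or $h_V[\psi]\le1$. Then $r^2/2-2\delta_V\sqrt n\,r\le1$, so $r\le4\delta_V\sqrt n+2\le3\sqrt n$. By (1) and $\delta_K\le\delta_V$,
$$|U[\psi]|\le16\delta_K\delta_Vn+8\delta_K\sqrt n<1/4.$$

Applying this to the ground state of $h_V$ gives $\lambda_0(h)\le\lambda_0(h_V)+1/4$. If $\lambda_1(h)>1$, the gap exceeds $1$. Otherwise, apply it to the span of the two lowest eigenvectors of $h$. The min-max principle gives $\lambda_1(h_V)\le\lambda_1(h)+1/4$, so $\operatorname{gap}(h)\ge1/2$.

**Step 3: the algorithm.** Each $(1-s)h_{\rm osc}+sh$ satisfies (1). By Lemma 1, the path in Algorithm 1 has gap at least $1/4$. Fact 5 completes the proof. ∎

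### 6.2 Proof of Theorem 2

**Step 1: put a qubit in each coordinate.** Let $L=n^2$. The functions $\chi_0=\gamma$ and $\chi_1(t)=\operatorname{sgn}(\sin Lt)\gamma(t)$ are orthonormal. Choose smooth $e_0,e_1,d_0,d_1:\mathbb R\to[0,1]$, with derivatives up to order four bounded by $\operatorname{poly}(n)$, as follows.

- The support of $e_y$ lies in the open set $\{|t|<n,\ (-1)^y\sin Lt>0\}$, and $e_y=1$ on this set except within $n^{-8}$ of its boundary.
- The supports of $d_0,d_1$ are disjoint, with $d_0=1$ on $|t|\le L/4$ and $d_1=1$ on $|t|\ge L/2$.

Then, with errors in $L^2$,
$$\sqrt2\,e_y\gamma=\frac{\chi_0+(-1)^y\chi_1}{\sqrt2}+O(n^{-2}),\qquad d_s(\hat p)^{1/2}\chi_{s'}=\delta_{ss'}\chi_{s'}+e^{-\Omega(L^2)}.\tag{3}$$
The second estimate follows from $\hat\chi_1(p)=\sum_{k\text{ odd}}\frac2{i\pi k}\gamma(p-kL)$.

Let $\alpha:\{0,1\}^n\to[-2,2]$ and $b':\{0,1\}^n\to[-1,1]$, with $b'(0)=0$. Define
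$$w(x)=\sum_y\alpha(y)\prod_ie_{y_i}(x_i),\qquad U(p)=\sum_sb'(s)\prod_id_{s_i}(p_i).$$
Near any point, at most one term of each sum is nonzero.

Taking tensor powers in (3) gives $w\gamma^{\otimes n}=\sum_s\hat\alpha(s)\bigotimes_i\chi_{s_i}+O(1/n)$. Also $U(\hat p)=\mathcal D^*(\operatorname{diag}b'\otimes I)\mathcal D$ for the contraction $\mathcal D=(\sum_s|s\rangle\otimes d_s(\hat p)^{1/2})^{\otimes n}$. Therefore
$$\langle w\gamma^{\otimes n}|U(\hat p)w\gamma^{\otimes n}\rangle=\sum_s\hat\alpha(s)^2b'(s)+O(1/n),\qquad\|U(\hat p)\gamma^{\otimes n}\|=e^{-\Omega(L^2)}.\tag{4}$$

**Step 2: build the Hamiltonian.** Let $t=n^{-B'}$ for a large constant $B'$, and set
$$V=\tfrac12|x|^2+t\,\frac{\frac12\Delta w-x\cdot\nabla w}{1+tw},\qquad K=\tfrac12|p|^2+t^3U.$$
Both Hessians are within $n^{-A}/3$ of $I$, and both perturbations vanish near $0$.

The positive function $(1+tw)\gamma^{\otimes n}$ is an eigenfunction of $h_V$ with eigenvalue $n/2$, so it is the ground state. Since $\operatorname{gap}(h_V)\ge1/2$ and $|U|\le1$, first-order perturbation theory has error $O(t^6)$. By (4),
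$$\lambda_0(h)=\frac n2+t^5\Big(\sum_s\hat\alpha(s)^2b'(s)+O(1/n)\Big).$$

**Step 3: polarize.** The function $\beta(y)=(-1)^{y_1y_2+\cdots+y_{n-1}y_n}$ satisfies $\hat\beta=2^{-n/2}\beta$. Given $a,b$, take $\alpha=a\pm\beta$, and take $b'=b\beta$ away from $0$. The two ground energies differ by $t^5(4\operatorname{forr}(a,b)+o(1))$. Estimating both to within $t^5/10$, with constant repetition, decides the problem in Fact 6(a). Each query to $K$ or $V$ costs at most one query to $a$ or $b$. ∎

### 6.3 Proof of Theorem 3

**Step 1: plant a well in momentum.** Fix $M$ for which Lemmas 2 and 3 both hold, and put $d=n^{(1-\eta)/2}$. Keep the indices $\sigma$ for which $A_\sigma$ has mass at least $0.99$.

By Fact 3, there is $\chi_\sigma$ with $\|\nabla^2\chi_\sigma\|\le45/d^2$ that equals $1$ on $A_\sigma$, equals $0$ at distance at least $d/3$ from $A_\sigma$, and has zero gradient on both sets. Taylor's theorem gives $\chi_\sigma\ge-3/2$. The supports of the $\chi_\sigma$ are disjoint. Discard the index, if any, whose support contains $0$. At least $2^{m-1}-1$ indices remain. Define
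$$K_\sigma(p)=\tfrac12|p|^2-2n^\eta\chi_\sigma(p).$$
Then $\|\nabla^2K_\sigma-I\|\le90n^{-1+2\eta}$. The trial state $\psi_\sigma$ gives
$$\lambda_0(K_\sigma(\hat p)+V(\hat x))\le\lambda_0(h_V)+n^\eta-2n^\eta(0.99-0.015)\le\lambda_0(h_V)-0.9\,n^\eta .$$

**Step 2: reduce from search.** Use $K_\sigma$ if item $\sigma$ is marked, and $\frac12|p|^2$ if no item is marked. Since the supports are disjoint, a quantum query to $K$ costs $O(1)$ queries to the items. An estimate of the ground energy tells whether an item is marked. Fact 6(b) gives a lower bound of $\Omega(2^{m/2})$ queries.

Now $N=\Theta(n)$, and other dimensions are reached by adding harmonic coordinates. Remark 1, with $\eta$ renamed, gives the first claim.

**Step 3: the gap.** The two classes are convex and contain $\frac12|\cdot|^2$. If all their gaps were at least $g$, Lemma 1 and Fact 5 would give an algorithm with $\operatorname{poly}(n,1/g)$ queries. This proves the second claim, after decreasing $c$. ∎

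### 6.4 Proof of Theorem 4

Membership in QMA follows from Lemma 1 and phase estimation on the witness.

For hardness, take a Hamiltonian $G=G_1(Z_1,\dots,Z_m)+G_2(X_1,\dots,X_m)$ from Fact 6(c). Scale it so that the absolute values of its coefficients sum to at most $1$. Its promise gap is then $\varepsilon\ge1/\operatorname{poly}(m)$. Take $m$ blocks from Lemma 4, with $\delta=\min(\kappa-1,1)/6$, and set
$$h=\sum_{a=1}^mH_{B,a}+J\,G_1(F_1(\hat x),\dots,F_m(\hat x))+J\,G_2(F_1(\hat p),\dots,F_m(\hat p)),$$
where $F_a$ is $F$ on block $a$ and $J\ge1$.

**Step 1: convexity.** This operator has the form $K(\hat p)+V(\hat x)$, with both gradients zero at $0$. By (a), both Hessians are within $\delta+CJ\sigma^{1/2}$ of $I$.

**Step 2: lower bound.** We have $\lambda_0(h)\le J$, so a ground state $\xi$ satisfies $\sum_aH_{B,a}[\xi]\le2J$. Replace each $F_a(\hat x)$ by $\mathcal V^*\tilde Z\mathcal V$ and each $F_a(\hat p)$ by $\mathcal V^*\tilde X\mathcal V$ on block $a$. These operators are contractions, and different blocks commute. By (b), the expectation of $G_1+G_2$ in $\xi$ changes by at most $C\sigma^{1/4}J^{1/2}$.

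After the replacement, $G_1+G_2$ is a compression of $G_1(\tilde Z)+G_2(\tilde X)$, which has the same spectrum as $G$. Thus
$$\lambda_0(h)/J\ge\lambda_0(G)-C\sigma^{1/4}J^{1/2}.$$

**Step 3: upper bound.** Apply $\mathcal E^{\otimes m}$ to a ground state of $G$. By (c),
$$\lambda_0(h)/J\le\lambda_0(G)+C\big(mT^4/J+T^{-1/2}+\sigma^{1/4}T^2\big).$$

**Step 4: choose the parameters.** For a large constant $C'$, take $T=\lceil C'/\varepsilon^2\rceil$, $J=C'mT^4/\varepsilon$ and $\sigma=(\varepsilon/C'J)^4$. The Hessians are then within $2\delta$ of $I$, and $|\lambda_0(h)/J-\lambda_0(G)|\le\varepsilon/8$. The dimension $mD$ is polynomial, and the new promise gap exceeds $2$. Remark 1 completes the reduction. ∎

## 7 Future directions

**Balanced condition numbers.** Theorems 1 and 3 determine the threshold exponent for $\kappa_K-1$ at every fixed $\kappa_V>1$. When $\kappa_K=\kappa_V=1+n^{-\alpha}$, they give an algorithm for $\alpha>1/2$ and hardness for small $\alpha>0$. We have not determined the critical $\alpha$.

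**Explicit instances at the threshold.** Theorem 3 is a query bound, and we do not claim that its functions can be evaluated efficiently. Does Theorem 4 remain true with $\kappa_K=1+n^{-1+\eta}$?

## A Omitted proofs: discretization

*Proof of Lemma 1.* Let $h\psi=\lambda\psi$ with $\|\psi\|=1$. Differentiating $(h-\lambda)e^{it\hat x_j}\psi$ and $(h-\lambda)e^{it\hat p_j}\psi$ at $t=0$, and using that $h$ is closed, gives
$$(h-\lambda)\hat x_j\psi=-i\,\partial_jK(\hat p)\psi,\qquad(h-\lambda)\hat p_j\psi=i\,\partial_jV(\hat x)\psi.$$
Since $\sum_j(\hat x_jh_{\rm osc}\hat x_j+\hat p_jh_{\rm osc}\hat p_j)=2h_{\rm osc}^2+n$, we obtain
$$2\|h_{\rm osc}\psi\|^2\le\sum_j\big(\langle\hat x_j\psi|h\hat x_j\psi\rangle+\langle\hat p_j\psi|h\hat p_j\psi\rangle\big)\le2\lambda^2+2\kappa\lambda .$$
The projection $\Pi$ commutes with $h_{\rm osc}$, and $h_{\rm osc}\ge d$ on its kernel. Hence
$$\|h^{1/2}(1-\Pi)\psi\|\le(\lambda+\kappa)\sqrt{\kappa/d},\qquad\|(1-\Pi)\psi\|\le(\lambda+\kappa)/d.$$
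Apply this to the two lowest eigenvectors, for which $\lambda\le\kappa(n/2+1)$. The eigenvalue bounds follow by min-max.

For the block encoding, let $r(t)$ round $t$ towards zero to the grid $R^{-1}\mathbb Z\cap[-R,R]$, where $R$ is an integer. Then $|t-r(t)|\le(1+t^2)/R$. Applying $r$ coordinatewise,
$$|V(x)-V(r(x))|\le\kappa|x|(\sqrt n+|x|^2)/R.$$
So replacing $V$ by $V\circ r$ changes $\Pi V\Pi$ by at most $\operatorname{poly}(n,d,\kappa)/R$.

For each grid point $y$, put $P_y=\Pi_d\mathbf 1_{r(\hat x)=y}\Pi_d$. The isometry $S=\sum_y|y\rangle\otimes P_y^{1/2}$ is a computable matrix of polynomial size, so a polynomial-size circuit approximates it. We have
$$\Pi(V\circ r)\Pi=(S^{\otimes n})^*\Big(\sum_{y_1,\dots,y_n}V(y)\,|y\rangle\langle y|\otimes I\Big)S^{\otimes n}.$$
The middle factor is block-encoded by a controlled rotation, with normalization $\kappa nR^2$. The same construction works for $K$, because the Fourier transform is diagonal in the Hermite basis. Add the two encodings. ∎

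## B Omitted proofs: separation in momentum

*Proof of Lemma 2.* By Fact 4, the following hold with probability $1-o(1)$, for all $j$, all vectors $v$, and all sets $I,I'$ of rows and columns:
$$\|M\|\le C,\qquad|M_j^{\mathsf T}v|\ge\tfrac12|v|,\qquad\|(M_j)_{I,I'}\|\le C\sqrt{\frac{(|I|+|I'|)\log n}n}.\tag{5}$$
The last estimate is a union bound over $I,I'$, as in compressed sensing [CT05]. When $\|M\|\le C$, we also have $\|\partial z/\partial x\|\le2$.

**Step 1: the momenta form a Markov chain.** Take the Fourier transform of $\psi_\sigma$ in $x^{(0)}$, then in $x^{(1)}$, and so on. By (2), the transform in $x^{(j-1)}$ produces the phase $\exp(ip^{(j-1)}\cdot M_j\theta_j(z^{(j)}))$. This phase is a product over the coordinates of $z^{(j)}$. By induction, $|\hat\psi_\sigma|^2$ is the law of the following chain.

- The first layer is $p^{(0)}=L_0\sigma+g^{(0)}$, where $g^{(0)}$ has independent $N(0,\frac12)$ coordinates.
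- Given the earlier layers, the coordinates of $p^{(j)}$ are independent. The $i$-th has the momentum distribution of $\varphi_j(t)e^{i\beta_i\sin L_jt}$, where $\beta=\epsilon_jM_j^{\mathsf T}p^{(j-1)}$.

In Steps 2 and 3, probabilities refer to the joint law of $(M,p)$ and are uniform in $\sigma$.

**Step 2: replace the chain by a lattice chain.** On (5) we have $\|\nabla\psi_\sigma\|^2=O(n+mL_0^2)=O(n)$. So $|p|^2\le n\log n$ with probability $1-o(1)$. The matrix $M_j$ is independent of $p^{(j-1)}$. Gaussian tails therefore give $\|\beta\|_\infty\le C\epsilon_j\log n\le1$ in every layer, with probability $1-o(1)$.

Write $(1+\epsilon_j\cos\vartheta)e^{i\beta_i\sin\vartheta}=\sum_ku_ke^{ik\vartheta}$. For $|\beta_i|\le1$, analyticity gives $|u_k|\le Ce^{-|k|}$. The density of $p_i^{(j)}$ is proportional to $|\sum_ku_k\gamma(p-kL_j)|^2$, and its cross terms have $L^1$ norm at most $Ce^{-L_j^2/4}$.

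We can thus couple the chain, with probability $1-o(1)$, to one in which
$$p^{(j)}=L_js^{(j)}+g^{(j)}.$$
Here $s^{(0)}=\sigma$, the coordinates of $g^{(j)}$ are fresh $N(0,\frac12)$ variables, and the $s_i^{(j)}$ are conditionally independent integers with $\Pr(s_i^{(j)}=k)\propto|u_k|^2$.

Parseval's identity gives $\sum|u_k|^2=1+\epsilon_j^2/2$ and $\sum k|u_k|^2=\epsilon_j\beta_i$. Hence
$$s^{(j)}=a_jM_j^{\mathsf T}p^{(j-1)}+\zeta^{(j)},\qquad a_j=\frac{\epsilon_j^2}{1+\epsilon_j^2/2},$$
where $\zeta^{(j)}$ has conditionally independent centered coordinates. They have uniform exponential tails when $\|\beta\|_\infty\le1$.

**Step 3: define the sets.** Let $A_\sigma$ be the set of $p$ for which there are integer vectors $s^{(0)}=\sigma,s^{(1)},\dots,s^{(\ell)}$ with $\|p^{(j)}-L_js^{(j)}\|_\infty\le\log^2n$ for all $j$, and
$$\|M_js^{(j)}-a_jL_{j-1}M_jM_j^{\mathsf T}s^{(j-1)}\|_\infty\le\log^2n\qquad(1\le j\le\ell).\tag{6}$$
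In the lattice chain, the vector in (6) equals $M_j\zeta^{(j)}+a_jM_jM_j^{\mathsf T}g^{(j-1)}$. The rows of both matrices have bounded norm on (5). Bernstein's inequality and a union bound show that $p\in A_\sigma$ with probability $1-o(1)$.

Average over $\sigma$ and apply Markov's inequality. With probability $1-o(1)$ over $M$, the mass of $A_\sigma$ is at least $0.99$ for half of all $\sigma$.

**Step 4: the sets are far apart.** Assume (5). Take $p\in A_\sigma$ and $p'\in A_{\sigma'}$ with $\sigma\ne\sigma'$. Let $\Delta_j$ be the difference of their integer vectors, and put $r_j=|\Delta_j|^2$. Then $r_0\ge1$. Since $\Delta_j$ is integral, both its support size and its $\ell^1$ norm are at most $r_j$.

Subtract the two instances of (6) and pair with $\Delta_{j-1}$. Using $a_jL_{j-1}\ge L_j^2/2$ and (5),
$$\Big(\frac{L_j^2}8-2\log^2n\Big)r_{j-1}\le\Delta_{j-1}\cdot M_j\Delta_j\le C\sqrt{\frac{(r_{j-1}+r_j)\log n}n}\,\sqrt{r_{j-1}r_j}.$$
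Since $L_j$ is a positive power of $n$, this implies $2nr_{j-1}\le r_j(r_{j-1}+r_j)$ for large $n$. Therefore
$$r_j\ge\min\big(n,\sqrt{nr_{j-1}}\big),\qquad\text{and so}\qquad r_\ell\ge n^{1-2^{-\ell}}\ge n^{1-\eta}.$$
Finally, $|p-p'|\ge(L_\ell-2\log^2n)|\Delta_\ell|\ge\sqrt{r_\ell}$. ∎

## C Omitted proofs: the convex potential

We first show that a positive approximate eigenfunction for a strongly convex potential has almost minimal energy.

**Lemma 5.** *Let $V$ have Lipschitz gradient and $\nabla^2V\succeq\omega^2I$. Let $\psi=e^{-\Phi}$ be a smooth unit vector of finite energy, and put $V_*=\Delta\psi/2\psi$. Then*
$$h_V[\psi]-\lambda_0(h_V)\le\frac1{2\omega^2}\int|\nabla V-\nabla V_*|^2\psi^2 .$$

*Proof.* Let $e^{-\Phi_0}$ be the ground state, and put $w=\nabla(\Phi_0-\Phi)$. The ground state representation says that the left side equals $\frac12\int|w|^2\psi^2$.

We have $V-\lambda_0=\frac12(|\nabla\Phi_0|^2-\Delta\Phi_0)$ and $V_*=\frac12(|\nabla\Phi|^2-\Delta\Phi)$. Subtract and differentiate, which elliptic regularity permits in the weak sense:
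$$\nabla(V-V_*)=(\nabla^2\Phi_0)w+(\nabla\Phi\cdot\nabla-\tfrac12\Delta)w.$$
Integrate against $\chi^2w\psi^2$, where $\chi$ is a cutoff. After integration by parts, the last term contributes at least $-\frac12\int|\nabla\chi|^2|w|^2\psi^2$. Let $\chi\to1$. Fact 1 gives $\omega\int|w|^2\psi^2\le\int w\cdot\nabla(V-V_*)\psi^2$, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Lemma 3.* Under $\psi^2$, the coordinates of $z$ are independent with densities $\varphi_j^2$, whatever $M$ is. We may therefore regard $z$ and $M$ as independent. Let $\xi\in\{\pm1\}^N$ be uniform and independent of both.

A *basic field* is either the constant map $z\mapsto\xi$ or a map $z\mapsto(c_a(z_a))_{a\le N}$, where the $c_a$ are deterministic with $|c_a(0)|\le C$ and $\operatorname{Lip}(c_a)\le C$. A *field* is built from basic fields by a bounded number of sums, coordinatewise products $\odot$, and multiplications by $M$ or $M^{\mathsf T}$. It is *smooth* if its basic fields also satisfy $\operatorname{Lip}(c_a')\le C$.

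**Step 1: write the exact potential in terms of fields.** We have $\Phi=-\log\psi=\sum_a\phi_a(z_a)$, with $\phi_a(t)=t^2/2+\rho_a(t)+\text{const}$. The functions $\rho_a,\theta_a$ and their first four derivatives are $O(\mu)$. The Jacobian is
$$J=\frac{\partial z}{\partial x}=\sum_{k=0}^\ell\big(M\operatorname{diag}\theta'(z)\big)^k,$$
so $J$ and $J^{\mathsf T}$ preserve both fields and smooth fields. Differentiating $z=x+M\theta(z)$ twice in the direction $\xi$ gives
$$\nabla\Phi=J^{\mathsf T}\phi',\qquad\Delta\Phi=\mathbb E_\xi\big\langle\phi''+\theta''\odot M^{\mathsf T}J^{\mathsf T}\phi',\ J\xi\odot J\xi\big\rangle .$$

Put $V_*=\frac12(|\nabla\Phi|^2-\Delta\Phi)$ and $S=V_*-\frac12|x|^2+\frac N2$. Substitute $x=z-M\theta(z)$ and expand. The terms containing neither $\rho$ nor $\theta$ cancel, and a factor $\mu$ can be taken out of each remaining term. Thus
$$S=\mu\,\mathbb E_\xi\langle\mathbf 1,F_0(z)\rangle\qquad\text{for a smooth field }F_0.\tag{7}$$

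**Step 2: coordinates of fields have bounded moments.** We use the tree counting familiar from message passing algorithms [BLM15].

The $a$-th coordinate of a field is a sum of boundedly many expressions, each indexed by a rooted tree. Such an expression sums over all labelings of the vertices by $\{1,\dots,N\}$ that give the root the label $a$. Each edge contributes the corresponding entry of $M$ or $M^{\mathsf T}$. Each vertex contributes a factor that is independent of $M$ and has bounded moments. A fixed power of such an expression has the same form, with the trees glued at their roots.

Consider a tree with $e$ edges. A labeling has zero expectation unless each entry of $M$ that occurs does so at least twice. In that case the labels span a connected graph with at most $e/2$ edges, so at most $e/2$ labels differ from $a$. There are $O(n^{e/2})$ such labelings, and each contributes $O(n^{-e/2})$. Hence every field $F$ satisfies
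$$\mathbb E\|F\|_\infty^k\le\sum_a\mathbb E|F_a|^k\le C_kn\qquad\text{for every }k.\tag{8}$$

**Step 3: a Taylor estimate between arbitrary points.** Assume $\|M\|\le C$. For two points $z,z'$, write $\delta F=F(z')-F(z)$ and $R_F=\delta F-DF(z)\delta z$. For a finite list $\mathcal L$ of fields, put
$$\Lambda(z)=2+\max_{G\in\mathcal L}\|G(z)\|_\infty,\qquad\bar\Lambda=\max(\Lambda(z),\Lambda(z')).$$
Let $G$ be a field and $F$ a smooth field. We claim that $DF^{\mathsf T}G$ is a field and that, for a suitable list of bounded length,
$$|\delta G|\le\bar\Lambda^C|\delta z|,\qquad|\langle G(z),R_F\rangle|\le\bar\Lambda^C|\delta z|^2.\tag{9}$$

The first bound follows by induction on $G$, using $\delta(G_1\odot G_2)=G_1(z')\odot\delta G_2+G_2(z)\odot\delta G_1$. For the other two assertions, induct on $F$, for all $G$ at once. Basic fields and sums are immediate. Multiplication by $M$ is handled by $\langle G,R_{MF}\rangle=\langle M^{\mathsf T}G,R_F\rangle$, and $M^{\mathsf T}$ is similar. For products, use the Leibniz rule and
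$$R_{F_1\odot F_2}=F_1(z)\odot R_{F_2}+F_2(z)\odot R_{F_1}+\delta F_1\odot\delta F_2 .$$
The first two terms are covered by induction, with $G\odot F_1$ and $G\odot F_2$ in place of $G$. The third contributes at most $\|G(z)\|_\infty|\delta F_1||\delta F_2|$. This proves the claim.

We return to the variable $x$. We have $|\delta z|\le2|\delta x|$ and $\delta z=J\delta x+JMR_\theta$. With $G_0=DF_0^{\mathsf T}\mathbf 1$, the $x$-gradient of $\langle\mathbf 1,F_0\rangle$ is the field $J^{\mathsf T}G_0$, and
$$\langle\mathbf 1,\delta F_0\rangle-\langle J^{\mathsf T}G_0,\delta x\rangle=\langle\mathbf 1,R_{F_0}\rangle+\langle M^{\mathsf T}J^{\mathsf T}G_0,R_\theta\rangle .$$
Apply (9), include the field $z$ in $\mathcal L$, and set $Q=\mathbb E_\xi\Lambda^C$ for a large enough $C$. By (7), for all $x,x'$,
$$\begin{aligned}|S(x')-S(x)-\nabla S(x)\cdot(x'-x)|&\le\mu\,(Q(x)+Q(x'))\,|x'-x|^2,\\ |\nabla S(x')-\nabla S(x)|&\le\mu\,(Q(x)+Q(x'))\,|x'-x|.\end{aligned}\tag{10}$$

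**Step 4: extend from the typical set.** Let $\mathcal G=\{Q\le\mu^{-1/2}\}$. By (8), $\mathbb EQ^k\le C_kn$ for every $k$. Since $\mu$ is a negative power of $n$, with probability $1-o(1)$ over $M$,
$$\int_{\mathcal G^c}Q^4\psi^2\le n^{-2}.\tag{11}$$
By (10) and Fact 3, there is $\tilde S$ with $\|\nabla^2\tilde S\|\le10\sqrt\mu$ that has the same values and gradients as $S$ on $\mathcal G$. Define $V=\frac12|x|^2-\frac N2+\tilde S$.

Fix $x_0\in\mathcal G$. For $x\notin\mathcal G$ we have $|x-x_0|\le C\sqrt n\,Q(x)$, because $\|z\|_\infty\le Q$. Comparing both gradients with their common value at $x_0$ gives $|\nabla V(x)-\nabla V_*(x)|\le C\sqrt n\,Q(x)^2$. By (11) and Lemma 5,
$$h_V[\psi]\le\lambda_0(h_V)+O(1/n).$$
Finally, $\psi$ is real, so
$$h_V[\psi_\sigma]-h_V[\psi]=\tfrac12\int|\nabla(L_0\sigma\cdot z^{(0)})|^2\psi^2\le2mL_0^2\le2n^{3\eta/4}.\qquad∎$$

## D Omitted proofs: the qubit

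*Proof of Lemma 4.*

**Step 1: an oscillator with nodes.** For a large constant $a$, put $b^2=a^2-3$ and
$$\varphi(t)\propto(a^2-t^2)(t^2+b^2)\gamma(t),\qquad v_1(t)=\frac{t^2}2+\frac c{t^2+b^2}-\frac94,\qquad c=\frac{4a^2b^2+3}{2a^2-1}.$$
The polynomial in $\varphi$ equals $(a^2b^2+\frac34)-(t^4-3t^2+\frac34)$, a combination of the Hermite polynomials of degrees $0$ and $4$. So $\hat\varphi=\varphi$. Before normalizing $\varphi$,
$$(h_{\rm osc}-\tfrac92)\varphi=-(4a^2b^2+3)\gamma,$$
$$(\hat x^2+b^2)^{-1}\varphi=(a^2-t^2)\gamma,\qquad(\hat p^2+b^2)^{-1}\varphi=(a^2-1+t^2)\gamma .$$
Hence $h_1=v_1(\hat p)+v_1(\hat x)$ annihilates $\varphi$.

As $a\to\infty$, we have $v_1(0)\to-\frac14$ and $\|v_1''-1\|_\infty=O(a^{-2})$. So the two lowest eigenvalues of $h_1$ tend to $0$ and $1$. For large $a$, the unit vector $\varphi$ is therefore the ground state, and
$$h_1\ge\tfrac12q,\qquad q=1-|\varphi\rangle\langle\varphi|.\tag{12}$$

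**Step 2: two observables that do not commute.** For a real bounded $f$ with mean zero under $\varphi^2$, define $\nu$ and $\varrho$ by
$$\nu=\|f(\hat x)\varphi\|^2=\|f(\hat p)\varphi\|^2,\qquad\nu\varrho=\langle f(\hat x)\varphi|f(\hat p)\varphi\rangle=\frac1{\sqrt{2\pi}}\iint(f\varphi)(x)\,(f\varphi)(p)\,e^{ixp}\,dx\,dp.$$

First let $f$ be $\mathbf 1_{t>a}$ minus its mean, which is exponentially small in $a^2$. After division by a constant depending on $a$, the function $\varphi(a+s/a)$ tends to $se^{-s}$ and is dominated by $C(1+s)^4e^{-s}$ for $s\ge0$. We have $\int_0^\infty se^{-s+is}ds=i/2$ and $\int_0^\infty s^2e^{-2s}ds=1/4$. Dominated convergence gives
$$\varrho=-\frac{e^{ia^2}+o(1)}{a\sqrt{2\pi}}.$$
Fix a large rational $a$ with $\sin a^2<-0.9$. Then $\operatorname{Im}\varrho>0$, $|\varrho|<10^{-2}$ and $|v_1''-1|\le\delta$.

Now smooth the step over $[a,a+\sigma]$, using a fixed piecewise polynomial $C^2$ profile, and subtract the new mean. As $\sigma\to0$, $\varrho$ tends to the value above. Scale $f$ so that $\nu\operatorname{Im}\varrho=\pi/2$. Uniformly for small $\sigma$,
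$$\nu\ge100,\qquad|\varrho|\le10^{-2},\qquad|f^{(k)}|\le C\sigma^{-k}\quad(k=0,1,2).$$
The mean and the scale are integrals in at most two dimensions, so $f$ is explicit.

On $D$ coordinates, set
$$\mathsf Q=D^{-1/2}\sum_if(\hat x_i),\qquad\mathsf P=D^{-1/2}\sum_if(\hat p_i),\qquad u=e^{i\mathsf Q},\qquad v=e^{i\mathsf P},\qquad\Omega=\varphi^{\otimes D}.$$
Call an error *negligible* if it is at most $(T/\sigma)^CD^{-1/2}$. We take $D$ to be a sufficiently large power of $T/\sigma$, so that these errors are absorbed.

**Step 3: the central limit estimates.** For integers $|j|,|k|\le4T$, we claim
$$\|(u^jv^k-(-1)^{jk}v^ku^j)\xi\|\le CT^3D^{-1/2}\|(1+H_B)^{1/2}\xi\|,\tag{13}$$
$$|\langle\Omega|u^jv^k\Omega\rangle|\le e^{-40(j^2+k^2)}+\text{negligible},\tag{14}$$
$$H_B[u^jv^k\Omega]\le CT^2.\tag{15}$$

For (13), the bounded Hermitian operator $\Gamma=-i[f(\hat x),f(\hat p)]$ has mean $\pi$ in $\varphi$. Taylor expansion on each coordinate gives
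$$\Big\|u^{-j}v^{-k}u^jv^k-\exp\Big(-\frac{ijk}D\sum_l\Gamma_l\Big)\Big\|\le CT^3D^{-1/2}.$$
By (12), it remains to show $\|\sum_l(\Gamma_l-\pi)\xi\|^2\le CD(\|\xi\|^2+\sum_l\|q_l\xi\|^2)$. Write $\Gamma-\pi=(\Gamma-\pi)q+B$, where $B=(\Gamma-\pi)|\varphi\rangle\langle\varphi|$ satisfies $B^*=B^*q$. Cauchy–Schwarz gives the required bound for the sums of $(\Gamma_l-\pi)q_l$ and of $B_l^*$. The sum of the $B_l$ is then covered by
$$\Big\|\sum_lB_l\xi\Big\|^2=\Big\|\sum_lB_l^*\xi\Big\|^2+\sum_l\langle\xi|[B_l^*,B_l]\xi\rangle .$$

For (14), the expectation is the $D$-th power of
$$1-\frac\nu D\Big(\frac{j^2+k^2}2+jk\varrho\Big)+O(T^3D^{-3/2}).$$

For (15), use the norm $\|\xi\|+\|\hat x\xi\|+\|\hat p\xi\|$ on one coordinate. The operators $f(\hat x)$ and $f(\hat p)$ have norm $O(1/\sigma)$ on this space. However, the vectors $f(\hat x)\varphi$ and $f(\hat p)\varphi$ have norm $O(1)$, because $|\varphi|\le C\sigma$ wherever $f'\ne0$. Each tensor factor of $u^jv^k\Omega$ is therefore within $O(TD^{-1/2}+T^2\sigma^{-2}D^{-1})$ of $\varphi$ in this norm. Since $h_1\varphi=0$, its energy is $O(T^2/D)$.

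**Step 4: the function $F$, and part (a).** Fix piecewise polynomial $C^2$ functions $\beta,\chi$ with values in $[0,1]$. Let $\beta$ equal $1$ on $[0,1]$ and vanish outside $[-1,2]$. Let $\chi$ equal $1$ on $(-\infty,1]$ and vanish on $[2,\infty)$. Regarding $\mathsf Q$ as a function of $x$, define
$$Y(x)=\frac1{\sigma^{5/2}D}\sum_i\beta\Big(\frac{x_i-a}\sigma\Big),\qquad F(x)=\chi(Y(x))\cos\mathsf Q(x).$$
This function is explicit and constant near $0$. Where $Y\le2$, at most $2\sigma^{5/2}D$ coordinates have $f'(x_i)\ne0$, so $|\nabla\mathsf Q|^2\le C\sigma^{1/2}$. The quantities $\|\nabla^2\mathsf Q\|$, $|\nabla Y|$ and $\|\nabla^2Y\|$ are negligible everywhere. This proves (a).

Because of the node, $\beta((\hat x-a)/\sigma)$ has mean $O(\sigma^3)$ in $\varphi$. As an operator it is thus at most $C\sigma^3+2q$. By (12), $Y(\hat x)\le C\sigma^{1/2}(1+H_B)$. Since $(1-\chi(Y))^2\le Y$, and $H_B$ commutes with the Fourier transform,
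$$\|(F(\hat x)-\cos\mathsf Q)\xi\|+\|(F(\hat p)-\cos\mathsf P)\xi\|\le C\sigma^{1/4}\|(1+H_B)^{1/2}\xi\|.\tag{16}$$

**Step 5: part (b).** We use the averaging isometry from the theory of approximate representations [GH17]. For $j,k\in\{0,1\}$, set
$$\mathcal V\xi=\tfrac12\sum_{j,k}|j,k\rangle\otimes u^jv^k\xi,\qquad\tilde Z|j,k\rangle=(-1)^k|1-j,k\rangle,\qquad\tilde X|j,k\rangle=|j,1-k\rangle .$$
Direct computation gives
$$\mathcal V^*\tilde X\mathcal V=\cos\mathsf P,\qquad\mathcal V^*\tilde Z\mathcal V=\cos\mathsf Q-\tfrac12v^*(v\cos\mathsf Q+\cos\mathsf Q\,v).$$
Now apply (16), and (13) with $j=\pm1$ and $k=1$.

**Step 6: part (c).** Put $\Omega_{j,k}=u^jv^k\Omega$ for $0\le j,k\le2T$. By (13) applied to $\Omega$, and by (14), the Gram matrix of these vectors is within $1/2$ of the identity. We have $u\Omega_{j,k}=\Omega_{j+1,k}$. By (13) and (15), $v\Omega_{j,k}=(-1)^j\Omega_{j,k+1}$ up to a negligible error. Define
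$$e_0=\sum_{0\le j,k<T}\Omega_{j,2k},\qquad e_1=\sum_{0\le j,k<T}(-1)^j\Omega_{j,2k+1}.$$
Both vectors have norm $\Theta(T)$. Up to negligible errors, each of
$$ue_0-e_0,\qquad ue_1+e_1,\qquad ve_0-e_1,\qquad ve_1-e_0$$
is a signed sum of at most $2T$ distinct vectors $\Omega_{j,k}$. Each therefore has norm $O(\sqrt T)$.

Let $\mathcal E_0|s\rangle=e_s/\|e_0\|$. Then $\|u\mathcal E_0-\mathcal E_0Z\|$ and $\|v\mathcal E_0-\mathcal E_0X\|$ are $O(T^{-1/2})$, and the same holds with $u^*$ and $v^*$. By (15), $\|H_B^{1/2}\mathcal E_0\|\le CT^2$.

The matrix $\mathcal E_0^*\mathcal E_0$ commutes with $X$ and $Z$ up to $O(T^{-1/2})$, and its first diagonal entry is $1$. Hence it equals $I+O(T^{-1/2})$. The isometry $\mathcal E=\mathcal E_0(\mathcal E_0^*\mathcal E_0)^{-1/2}$ obeys the same bounds as $\mathcal E_0$, and (16) gives (c). ∎
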